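# Certifying Structured Predictors with Fewer Labels than Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayes excess risk bound of Cantelobre, Guedj, Pérez-Ortiz and Shawe-Taylor involves the unknown regression function, so it cannot be evaluated. We determine how tightly the excess risk can be certified from data. The loss has an Implicit Loss Embedding of dimension $D$, the conditional mean embedding is linear in $d$ features, and each labelled input carries one label. Unlabelled inputs are available, and their distribution is arbitrary. Learning in this model takes order $d$ labels. We prove that certifying the excess risk to accuracy $\varepsilon$ takes $d^{1-\Theta(\varepsilon/D)}$ labels for the hardest losses. More generally, we find the minimax accuracy up to universal constants, for every $D$ and every sample size outside a polylogarithmic window around $d$. For the Hamming and $0$–$1$ losses we also obtain its exact limit, which is a step function of the sample size exponent.

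## 1 Introduction

Consider a pretrained system that attaches a set of diagnostic codes to each medical report. A hospital has many reports but can afford to have only a few annotated. These few suffice to measure the loss of the system. The hospital also wants to know how much of that loss is avoidable, since some reports are ambiguous and no predictor handles them well. This is the excess risk. The obvious way to measure it is to train a nearly optimal predictor and compare, which takes the labels the hospital cannot afford.

We show that, in the Implicit Loss Embedding (ILE) framework of Ciliberto et al. (2020), the excess risk can be measured with polynomially fewer labels than training requires.

**Generalization.** PAC-Bayes bounds control the risk of every distribution over predictors by observable quantities (McAllester, 1999; Maurer, 2004). They hold however that distribution was obtained, but they give no lower bound on the Bayes risk.

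**Consistency.** Cantelobre et al. (2020) sought a guarantee of the same kind for the excess risk. Their bound has two main parts. One is the empirical distance from the regressor to the conditional mean embedding $g^*$, which is unobservable. The other is a penalty that is at best of order $N/\sqrt m$, where $m$ is the sample size and $N=Dd$ is the embedding dimension times the feature dimension. They interpret the factor $D$ as the price of the loss. This leaves two questions. How tight can an observable certificate be? How do the two factors of $N$ really enter?

**Prior work.** Learning rates for ILE methods, and their dependence on the loss, are studied by Osokin et al. (2017), Nowak-Vila et al. (2019) and Ciliberto et al. (2020). These results concern specific algorithms.

Without assumptions, the Bayes risk cannot be estimated at any uniform rate (Antos et al., 1999). Müller et al. (2025) prove related limits for the best risk in a class. One remedy is to collect soft or repeated labels (Ishida et al., 2023; Ushio et al., 2025). We use neither.

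The closest work is that of Kong and Valiant (2018). They estimate the noise variance in linear regression from fewer samples than features; see also Dicker (2014) and Verzelen and Gassiat (2018). They extend this to binary classification with Gaussian inputs and a logistic link, where the Bayes error is a function of one quadratic form. No such reduction exists for general inputs. We allow every input distribution and every finite loss, but assume a linear conditional mean and use unlabelled data. Fan et al. (2026) obtain sublinear sample sizes for another target, the prior distribution of regression coefficients.

Polynomial approximation and moment matching are standard tools for nonsmooth functionals (Lepski et al., 1999; Raskhodnikova et al., 2009; Cai and Low, 2011; Wu and Yang, 2016). U-statistics built from projection kernels appear in Robins et al. (2008). Other borrowed ideas are credited where we use them.

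**Contributions.**

- We construct an observable PAC-Bayes certificate on the excess risk. It needs no moment, conditioning or margin assumption, and no bound on the regression coefficients.
- We prove that its slack is minimax optimal. Up to universal constants, the best slack is
$$\min\Big\{1,\ \frac{D\log(d/m)}{\log d}\Big\}\quad\text{for } m\le \frac{d}{\log^8d},\qquad\quad \sqrt{\frac{\min\{d,\ N/\log d\}}{m}}\quad\text{for } m\ge d\log^8d .$$
- We show that the Hamming loss pays nothing for its dimension, while the Hamming loss with an output constraint is as hard as any loss of the same dimension.
- For the Hamming and $0$–$1$ losses, we compute the exact limit of the slack when $m=d^\beta$.

Section 2 sets up the problem and states the main theorem. Section 3 constructs the certificate and Section 4 proves its optimality. Section 5 studies particular losses, and Section 6 discusses the assumptions.

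## 2 Excess risk certificates with Implicit Loss Embeddings

### 2.1 Supervised learning & Bayes risk

Let $\mathcal Y$ and $\mathcal Z$ be finite label and output sets. An *embedded loss* is
$$\Delta(z,y)=\langle\psi(z),\varphi(y)\rangle,$$
where $\psi$ and $\varphi$ take values in the unit ball of $\mathcal H=\mathbb R^D$. Other normalizations only rescale the results. We freely drop additive constants from a loss, since they do not affect the excess risk. For example, on $\{\pm1\}^\ell$ the Hamming loss is $\operatorname{Ham}(z,y)=\frac12-\frac1{2\ell}\langle z,y\rangle$, which we embed with $\varphi(y)=y/\sqrt\ell$.

For a distribution $\rho$ on $\mathcal X\times\mathcal Y$, let $\mathcal E(f)=\mathbb E\,\Delta(f(x),y)$ be the risk of $f:\mathcal X\to\mathcal Z$. Write $\mathcal E_m(f)$ for its average over $m$ independent pairs, and $f^*$ for a Bayes predictor. Set
$$g^*(x)=\mathbb E[\varphi(y)\mid x],\qquad h(g)=\min_{z\in\mathcal Z}\langle\psi(z),g\rangle .$$
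Then $h$ is concave and $1$-Lipschitz, $h(0)=0$, and $\mathcal E(f^*)=\mathbb E\,h(g^*(x))$.

A feature map $X:\mathcal X\to\mathcal F=\mathbb R^d$ is given. Our only assumption on $\rho$ is the usual ILE assumption $g^*\in\mathcal H\otimes\mathcal F$:
$$g^*(x)=WX(x)\quad\text{almost surely, for some } W\in\mathbb R^{D\times d}.\tag{1}$$
The conditional law of $y$ is otherwise unrestricted.

**Notation.** We write $\lambda=\log d$. The letters $c,C,d_0$ denote positive universal constants, and $o(1)$ refers to $d\to\infty$. The $k$-th derivative of a function $P$ is the $k$-linear form $\nabla^kP$. Filling all but one of its arguments gives a vector of $\mathcal H$.

### 2.2 Certificates and their slack

**Definition 1 (Minimax slack).** Let $s_\Delta(m,d)$ be the infimum of the numbers $s$ with the following property. For every input space, feature map into $\mathbb R^d$, input marginal and fixed predictor $f$, some randomized statistic $U$ of $m$ labelled pairs satisfies
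$$\mathbb P\Big(0\le U-\big[\mathcal E(f)-\mathcal E(f^*)\big]\le s\Big)\ge\tfrac34$$
for every $\rho$ that has this marginal and obeys (1).

The statistic may depend on the marginal, so our lower bounds hold with unlimited unlabelled data. Our upper bounds need only a finite unlabelled sample.

Call $m$ *admissible* if $m\le d/\lambda^8$ or $m\ge d\lambda^8$, and define
$$r(m,d,D)=\begin{cases}\min\{1,\ D\log(d/m)/\lambda\}, & m\le d/\lambda^8,\\[3pt] \sqrt{d/m}\ \min\{1,\ \sqrt{D/\lambda}\}, & m\ge d\lambda^8 .\end{cases}$$

**Theorem 2 (Minimax rate of certification).** *For all $d\ge d_0$, $D\ge2$ and admissible $m$,*
$$c\,r(m,d,D)\ \le\ \sup_\Delta s_\Delta(m,d)\ \le\ C\,r(m,d,D),$$
*where the supremum is over embedded losses of dimension at most $D$.*

With $m=d^{1-\gamma}$ the rate is $\min\{1,D\gamma\}$. For fixed $D$, fixed small $\varepsilon$ and large $d$, slack $\varepsilon$ therefore costs $d^{1-\Theta(\varepsilon/D)}$ labels.

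Learning is impossible at these sample sizes. Take $d$ equally likely inputs with one-hot features, and give each a fixed binary label chosen at random. Any learner with $m\le d/2$ labels has expected excess $0$–$1$ risk at least $1/4$.

## 3 A PAC-Bayes certificate for the excess risk

This section proves the upper bound in Theorem 2. We state the results first, then establish three propositions and combine them.

### 3.1 Excess risk bound

**Theorem 3 (Bayes risk estimator).** *Let $d\ge d_0$, $D\ge1$, and let $m$ be admissible. For every embedded loss of dimension $D$, there is a randomized estimator $\hat\theta$, based on $m$ labelled pairs and $100m^2$ unlabelled inputs, such that for every $\rho$ obeying (1),*
$$\mathbb P\big(|\hat\theta-\mathcal E(f^*)|\le C\,r(m,d,D)\big)\ge0.99 .$$

For a fixed $f$, Chebyshev's inequality gives $|\mathcal E_m(f)-\mathcal E(f)|\le3/\sqrt m$ with probability at least $8/9$. Since $m^{-1/2}\le Cr(m,d,D)$, Theorem 3 implies the upper bound in Theorem 2. It also yields a certificate for all posteriors at once.

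**Corollary 4 (Observable excess risk bound).** *In the setting of Theorem 3, let $m\ge8$ and $0<\delta<1$. Let $\hat\theta$ be the median of $\lceil\log(2/\delta)\rceil$ independent copies of the estimator. Fix a data-independent prior $\mathcal P$ over predictors, and put*
$$\operatorname{pen}(\mathcal Q)=\sqrt{\frac{2\mathcal K(\mathcal Q,\mathcal P)+2\log(4\sqrt m/\delta)}{m}}+C\,r(m,d,D),$$
*where $\mathcal K$ is the Kullback–Leibler divergence. With probability at least $1-\delta$, every posterior $\mathcal Q$ satisfies*
$$\Big|\ \big[\mathbb E_{f\sim\mathcal Q}\,\mathcal E(f)-\mathcal E(f^*)\big]-\big[\mathbb E_{f\sim\mathcal Q}\,\mathcal E_m(f)-\hat\theta\,\big]\ \Big|\le\operatorname{pen}(\mathcal Q).$$

**Proof.** The median of $\nu$ copies fails with probability at most $2^\nu(0.01)^{\nu/2}=5^{-\nu}\le\delta/2$. For losses in $[0,1]$ and $m\ge8$, Maurer (2004) shows that, with probability at least $1-\delta/2$ and for all $\mathcal Q$, the binary relative entropy between the empirical and true risks of $\mathcal Q$ is at most $[\mathcal K(\mathcal Q,\mathcal P)+\log(4\sqrt m/\delta)]/m$. Apply this to $(1+\Delta)/2$ and use Pinsker's inequality. ∎

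The idea behind Theorem 3 is as follows. When $m\ll d$, a linear estimate of $g^*(x)$ has variance about $d/m$. A degree-$k$ polynomial of $g^*(x)$ can still be estimated without bias, with variance about $(d/m)^k$. Averaging over $x$ divides this bound by $d$, whatever the input distribution. The average is then accurate once $m\gg d^{1-1/k}$.

### 3.2 Reproducing weights

We first express almost every input in a pool as a linear combination of the pool with small weights. The construction is a version of the leverage-reducing reweighting of Cohen et al. (2015).

**Proposition 5 (Reproducing weights).** *Let $X_1,\dots,X_n\in\mathbb R^d$, $0<\eta\le1$ and $\bar t=d/(\eta n)$. There are a set $I\subseteq[n]$ with $|I|\ge(1-\eta)n$, numbers $t_i\in(0,\bar t\,]$ with $\sum_{i\in I}t_i\le2d$, and a matrix $K\in\mathbb R^{I\times[n]}$ with $\|K\|_{\rm op}\le1$, such that for $i\in I$,*
$$\sum_jK_{ij}X_j=X_i,\qquad\sum_jK_{ij}^2\le t_i,\qquad \max_jK_{ij}^2\le t_i\bar t .$$

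**Proof.** Fix $\gamma>0$. For $w\in[0,1]^n$, let $A=\gamma\,\mathrm{Id}+\sum_jw_jX_jX_j^\top$ and $t_i=X_i^\top A^{-1}X_i$. By Brouwer's theorem we can choose $w$ with $w_i=\bar t/\max\{\bar t,t_i\}$ for all $i$. Then
$$\sum_i\min\{t_i,\bar t\}=\sum_iw_it_i=\operatorname{tr}(\mathrm{Id}-\gamma A^{-1})\le d .$$
So $I=\{i:t_i\le\bar t\}$ omits at most $\eta n$ indices, $\sum_{i\in I}t_i\le d$, and $w_i=1$ on $I$.

The matrix $\Pi_{ij}=\sqrt{w_iw_j}\,X_i^\top A^{-1}X_j$ satisfies $0\preceq\Pi\preceq\mathrm{Id}$ and $\Pi_{jj}\le\bar t$. For $i\in I$ set $K_{ij}=\Pi_{ij}\sqrt{w_j}$. Then
$$\|K\|_{\rm op}\le1,\qquad\sum_jK_{ij}^2\le(\Pi^2)_{ii}\le t_i,\qquad K_{ij}^2\le\Pi_{ii}\Pi_{jj}\le t_i\bar t.$$
Moreover $X_i-\sum_jK_{ij}X_j=\gamma A^{-1}X_i$ has norm at most $\sqrt{\gamma\bar t}$.

Let $\gamma\to0$ along a sequence on which $I$ is constant and $K$ and $(t_i)_{i\in I}$ converge. Finally, replace $t_i$ by $\max\{t_i,d/n\}$. ∎

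### 3.3 Unbiased estimation of smooth functions of $g^*$

**An ideal experiment.** Let $n=100m^2$ and $\bar m=\lceil m/4\rceil$. Take a pool $x_1,\dots,x_n$ of independent inputs. A *draw* is a pair $\zeta=(j,y)$, where $j$ is uniform in $[n]$ and $y$ is a fresh label from $\rho(\cdot\mid x_j)$. Take a pilot sample of $\bar m$ draws, and an independent main sample $\zeta_1,\dots,\zeta_M$ with $M\sim\operatorname{Poisson}(\bar m)$.

We use this experiment only when $m\to\infty$. Then, with probability at least $1-1/200-o(1)$, there are at most $m$ draws and their positions $j$ are distinct. Given such positions, the drawn pairs $(x_j,y)$ are independent with law $\rho$, and the rest of the pool is an independent unlabelled sample. We can therefore realize the experiment by choosing the positions first and placing our labelled pairs there. On the exceptional event we output $0$.

Let $g_i=g^*(x_i)$ and $\theta=\frac1n\sum_{i=1}^nh(g_i)$. The variable $\theta$ has mean $\mathcal E(f^*)$ and variance at most $1/n$. It remains to estimate $\theta$ in the ideal experiment, conditionally on the pool.

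**The estimator.** Apply Proposition 5 to the vectors $X(x_j)$. The main sample is a Poisson process with intensity $\pi(j,y)=\frac{\bar m}n\rho(y\mid x_j)$. For $i\in I$ define
$$v_i(j,y)=\frac n{\bar m}K_{ij}\varphi(y),\qquad \Sigma_i=\int v_iv_i^\top d\pi,\qquad\sigma_i^2=\frac{nt_i}{\bar m},\qquad\sigma^2=\frac d{\eta\bar m}.$$
Assumption (1) and Proposition 5 give
$$\int v_i\,d\pi=g_i,\qquad\operatorname{tr}\Sigma_i\le\sigma_i^2\le\sigma^2,\qquad\|v_i\|\le\sigma_i\sigma,\qquad\frac1n\sum_{i\in I}\sigma_i^2\le\frac{2d}{\bar m}.\tag2$$

Let $P_i$, $i\in I$, be smooth functions whose $k$-th derivatives on the unit ball grow at most geometrically in $k$. Define
$$\hat\theta=\frac1n\sum_{i\in I}\ \sum_{S\subseteq[M]}\nabla^{|S|}P_i(0)\big[v_i(\zeta_a):a\in S\big].\tag3$$

**Proposition 6 (Mean and variance).** *We have $\mathbb E\hat\theta=\frac1n\sum_{i\in I}P_i(g_i)$ and $\operatorname{Var}\hat\theta\le\max_{i}V_i/\bar m$, where*
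$$V_i=\sum_{k\ge0}\frac1{k!}\int\big\|\nabla^{k+1}P_i(g_i)[v_i(\zeta_1),\dots,v_i(\zeta_k)]\big\|^2\,d\pi^{k}.$$

**Proof.** Write $\hat\theta=\sum_SF_{|S|}(\zeta_S)$ with symmetric kernels $F_k$, and set
$$\bar F_k(\zeta)=\sum_{l\ge0}\frac1{l!}\int F_{k+l}(\zeta,\zeta')\,d\pi^l(\zeta').$$
All sums converge absolutely by the growth condition. By (2) and Taylor's formula,
$$\bar F_k(\zeta_1,\dots,\zeta_k)=\frac1n\sum_{i\in I}\nabla^kP_i(g_i)[v_i(\zeta_1),\dots,v_i(\zeta_k)].$$

For a Poisson process, the sum of a function over ordered $k$-tuples of distinct points has expectation equal to its integral against $\pi^k$ (Last and Penrose, 2017, Chapter 4). Hence $\mathbb E\hat\theta=\bar F_0$. In $\hat\theta^2$, split each pair $(S,S')$ into $S\cap S'$, $S\setminus S'$ and $S'\setminus S$. The same identity gives
$$\operatorname{Var}\hat\theta=\sum_{k\ge1}\frac1{k!}\int\bar F_k^2\,d\pi^k .$$

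Since $\|\varphi\|\le1$ and $\|K\|_{\rm op}\le1$, any vectors $a_i\in\mathcal H$ satisfy
$$\int\Big(\frac1n\sum_{i\in I}\langle a_i,v_i\rangle\Big)^2d\pi\le\frac1{\bar mn}\sum_j\Big\|\sum_{i\in I}K_{ij}a_i\Big\|^2\le\frac1{\bar mn}\sum_{i\in I}\|a_i\|^2.$$
Apply this to the last argument of $\bar F_k$ with the others fixed. Then integrate over the others and sum over $k$. ∎

### 3.4 Smoothing the Bayes risk

We smooth $h$ with the square of a band-limited function, as in the multivariate Jackson theorem of Yudin (1976); see also Newman and Shapiro (1964). We need derivative bounds in Hilbert–Schmidt norm that do not depend on $D$.

**Proposition 7 (Smoothing).** *For every positive definite $D\times D$ matrix $\Gamma$ there is a smooth $P$ with $\|P-h\|_\infty\le\sqrt{10D\operatorname{tr}\Gamma}$ such that, for all $g$ and $k\ge0$, the map*
$$(a_1,\dots,a_k)\mapsto\nabla^{k+1}P(g)[\Gamma^{1/2}a_1,\dots,\Gamma^{1/2}a_k]$$
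*has Hilbert–Schmidt norm at most $1$.*

**Proof.** Let $\phi$ be the real radial function with $\|\phi\|_2=1$ whose unitary Fourier transform is a positive multiple of $(1-4\|\omega\|^2)_+$. Then $\kappa=\phi^2$ is a probability density. By Plancherel's theorem,
$$\int\|t\|^2\kappa(t)\,dt=\int\|\nabla\hat\phi\|^2=\frac{16\int_0^1s^{D+1}ds}{\int_0^1(1-s^2)^2s^{D-1}ds}=2D(D+4).$$
So $\kappa$ has covariance $2(D+4)\,\mathrm{Id}\preceq10D\,\mathrm{Id}$. Put
$$P(g)=\int h(g-\Gamma^{1/2}t)\,\kappa(t)\,dt.$$
The approximation bound follows because $h$ is $1$-Lipschitz.

The map in the statement is the tensor $\int\nabla h(g-\Gamma^{1/2}t)\otimes\nabla^k\kappa(t)\,dt$. Its norm is at most $\int\|\nabla^k\kappa\|_{\rm HS}$. By Leibniz's rule, $\nabla^k\kappa$ is a sum of $2^k$ tensors of the form $\nabla^l\phi\otimes\nabla^{k-l}\phi$, with permuted arguments. Since $\hat\phi$ is supported in the ball of radius $1/2$,
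$$\int\|\nabla^l\phi\|_{\rm HS}^2=\int\|\omega\|^{2l}\hat\phi^2\le4^{-l}.$$
By Cauchy–Schwarz, each of the $2^k$ terms contributes at most $2^{-k}$. ∎

### 3.5 Proof of Theorem 3

Write $r=r(m,d,D)$. In each nontrivial case below, $n^{-1/2}=o(r)$. It therefore suffices to show that $|\hat\theta-\theta|\le Cr$ with probability at least $0.999-o(1)$ in the ideal experiment. The indices outside $I$ contribute at most $\eta$ to $|\theta|$.

**Few labels: $m\le d/\lambda^8$.** If $r\ge1/24$, output $0$. Otherwise $m\ge d^{23/24}$ and
$$\Omega=\Big\lfloor\frac{\lambda}{24\log(d/m)}\Big\rfloor\ge1 .$$
Take $\eta=1/\lambda$. Apply Proposition 7 with $\Gamma=\Omega^{-2}\mathrm{Id}$, so that $\|\nabla^{k+1}P\|_{\rm op}\le\Omega^k$. Let $R$ be the Taylor polynomial of $P$ at $0$ of degree $3\Omega$, and use $P_i=R$ in (3).

On the unit ball,
$$|R-h|\le\frac{\sqrt{10}\,D}\Omega+\frac{\Omega^{3\Omega}}{(3\Omega+1)!}\le\frac{5D}\Omega .$$
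The bias is thus at most $\eta+5D/\Omega\le Cr$.

Also on the unit ball, $\|\nabla^{k+1}R\|_{\rm op}\le\sum_l\Omega^{k+l}/l!=e^\Omega\Omega^k$, and this derivative vanishes for $k\ge3\Omega$. Using (2) and $1\le\Omega^2\sigma^2\le4\lambda^3d/m$, we get
$$V_i\le e^{2\Omega}\sum_{k<3\Omega}\frac{(\Omega\sigma)^{2k}}{k!}\le(e\,\Omega^2\sigma^2)^{3\Omega}\le(d/m)^{6\Omega}\le d^{1/4}.$$
Proposition 6 gives $\operatorname{Var}\hat\theta\le4d^{-2/3}$. This is $o(r^2)$ because $r\ge1/\lambda$, and Chebyshev's inequality concludes.

**Many labels: $m\ge d\lambda^8$.** Take $\eta=\sqrt{d/(m\lambda)}\le r$.

If $D\ge\lambda$, replace (3) by the plug-in estimator $\frac1n\sum_{i\in I}h(\hat g_i)$, where $\hat g_i=\sum_{a\le M}v_i(\zeta_a)$. Since $\mathbb E\|\hat g_i-g_i\|^2=\operatorname{tr}\Sigma_i$, its expected error is at most $\eta+\sqrt{2d/\bar m}\le Cr$. Markov's inequality concludes.

If $D<\lambda$, we adapt the smoothing to the noise at each input. Let $\hat\Sigma_i$ be the sum of $v_iv_i^\top$ over the pilot sample, so that $\mathbb E\hat\Sigma_i=\Sigma_i$.

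We use the matrix Bernstein inequality (Tropp, 2012). For independent centred symmetric $D\times D$ matrices with $\|Z_a\|\le b$ and $\|\sum_a\mathbb EZ_a^2\|\le v$, it states that
$$\mathbb P\Big(\Big\|\sum_aZ_a\Big\|\ge t\Big)\le2D\exp\Big(-\frac{t^2}{2v+2bt/3}\Big).$$
By (2) we may take $b=\sigma_i^2\sigma^2$ and $v=b\sigma_i^2$. Hence
$$\|\hat\Sigma_i-\Sigma_i\|_{\rm op}\le\sigma_i^2/D\quad\text{for all }i\in I,\tag4$$
except with probability $2nD\exp(-3/(8D^2\sigma^2))$. This probability is $o(1)$, uniformly in $m$ and $D$, because
$$\frac1{D^2\sigma^2}\ge\frac{(m/d)^{1/2}}{4\lambda^{5/2}}\ge\frac\lambda4\Big(\frac md\Big)^{1/16},\qquad\log(2nD)\le C\Big(\lambda+\log\frac md\Big).$$

Let $P_i$ be given by Proposition 7 with
$$\Gamma_i=\frac2\lambda\Big(\hat\Sigma_i+\frac{\sigma_i^2}D\mathrm{Id}\Big),$$
and condition on a pilot sample satisfying (4). Then $\operatorname{tr}\Gamma_i\le6\sigma_i^2/\lambda$. By (2), the bias of (3) is at most
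$$\eta+\frac1n\sum_{i\in I}\sqrt{60D\sigma_i^2/\lambda}\le C\sqrt{\frac{Dd}{m\lambda}}=Cr .$$
Moreover $\Gamma_i^{-1/2}\Sigma_i\Gamma_i^{-1/2}\preceq\frac\lambda2\mathrm{Id}$. By the Hilbert–Schmidt bound, the $k$-th integral in $V_i$ is at most $(\lambda/2)^k$. Thus $V_i\le e^{\lambda/2}=\sqrt d$ and $\operatorname{Var}\hat\theta\le4\sqrt d/m=o(r^2)$. Chebyshev's inequality concludes. ∎

## 4 Optimality of the certificate

This section proves the lower bound in Theorem 2. The usual hard instance, $d$ equally likely inputs with one-hot features, cannot produce the factor $D$ when $m<d$. There, averaging the labels of an input seen $k$ times estimates its Bayes risk within $k^{-1/2}$, whatever $D$ is. We instead use a design in which different label coordinates repeat on different inputs.

### 4.1 A constrained Hamming loss

Let $J=\lfloor\ell/256\rfloor$. We need a set $\mathcal C\subseteq\{\pm1\}^\ell$ such that
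$$\log|\mathcal C|\le\ell/32,\quad\text{and any $J$ coordinates of a uniform element of $\mathcal C$ are independent fair signs.}\tag5$$
The Gilbert–Varshamov argument provides one. Take a maximal subspace of $\mathbb F_2^\ell$ with no nonzero word of weight at most $J$. Let $\mathcal C$ be its dual, written with signs. The independence property is then immediate. By maximality, every coset of the subspace contains a word of weight at most $J$, so $|\mathcal C|\le\sum_{j\le J}\binom\ell j\le e^{\ell/32}$.

The outputs are $z\in\{\pm1\}^\ell$. The labels are $(y_0,y)\in\{0,1\}\times\{\pm1\}^\ell$, where $y_0$ indicates whether the constraint $z\in\mathcal C$ is enforced. Define
$$\Delta_\ell\big(z,(y_0,y)\big)=\tfrac12\big[\operatorname{Ham}(z,y)+y_0\operatorname{Ham}(z,\mathcal C)\big]-\tfrac14 ,$$
where $\operatorname{Ham}(z,\mathcal C)$ is the distance from $z$ to $\mathcal C$. This loss is embedded in dimension $\ell+1$ by
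$$\varphi(y_0,y)=\tfrac1{\sqrt2}\Big(y_0,\ \frac y{\sqrt\ell}\Big),\qquad\psi(z)=\tfrac1{\sqrt2}\Big(\operatorname{Ham}(z,\mathcal C),\ -\frac z{2\sqrt\ell}\Big).$$

**Theorem 8 (Lower bound).** *For $d\ge d_0$, $1\le\ell\le\lambda$ and admissible $m$,*
$$s_{\Delta_\ell}(m,d)\ge c\,r(m,d,\ell).$$

Taking $\ell=\min\{D-1,\lfloor\lambda\rfloor\}$ gives $r(m,d,D)\le2r(m,d,\ell)$. Thus Theorem 8 completes the proof of Theorem 2.

### 4.2 Two priors and a hidden sign

We use two standard arguments.

**Proposition 9 (Two priors).** *Fix a predictor, a feature map and a marginal. Consider two priors on distributions obeying (1), under which the laws of the sample are within total variation $1/4$. Suppose the excess risk has means $e_0,e_1$ under these priors, and standard deviation at most $\varsigma$ under each. Then $s_\Delta(m,d)\ge|e_1-e_0|-8\varsigma$.*

**Proof.** Assume $e_1\ge e_0$, and let $U$ have slack $s$. By Chebyshev's inequality, $U\ge e_1-4\varsigma$ with probability at least $11/16$ under prior $1$. Likewise $U\le e_0+4\varsigma+s$ with probability at least $11/16$ under prior $0$. If these events were disjoint, the total variation would be at least $3/8$. ∎

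**Proposition 10 (A skewed law with symmetric moments).** *Let $L\ge1$ be an integer, $0<A\le1$ and $\tau=A/(4L)$. Let $\chi$ denote clipping to $[-\tau,\tau]$. There is a random variable $a\in[-A,A]$ with $\mathbb Ea^j=0$ for all odd $j\le L$ and $\mathbb E\chi(a)\ge\tau/2$.*

**Proof.** By scaling, assume $A=1$. Suppose an odd polynomial $R$ of degree at most $L$ satisfies $|R-\chi|<\tau/2$ on $[0,1]$. Then $|R|\le3\tau/2$ on $[-1,1]$. Bernstein's inequality $|R'(t)|\le L\|R\|_\infty/\sqrt{1-t^2}$ gives $|R'|<1/2$ on $[0,\tau]$. Hence $R(\tau)<\tau/2$, a contradiction.

By the Hahn–Banach theorem, some signed measure $\nu$ on $[0,1]$ with $|\nu|([0,1])=1$ annihilates these polynomials and has $\int\chi\,d\nu\ge\tau/2$. Draw $t$ from $|\nu|$ and put $a=t\,\frac{d\nu}{d|\nu|}(t)$. Then $\mathbb EF(a)=\int F\,d\nu$ for every odd continuous $F$. ∎

### 4.3 Proof of Theorem 8

The parameters $B,q,L,A$ are chosen below. They will satisfy $\sqrt d\le B\le d$ and $L\le C\lambda$.

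**The design.** An input is a uniform element $x=(b,k_1,\dots,k_\ell)$ of $[B]\times[q]^\ell$. We call $b$ its *block* and $k_i$ its $i$-th *key*. For each triple $(b,i,k)$ there is one feature, which indicates that the block is $b$ and the $i$-th key is $k$. This makes $B\ell q$ features. When $q=1$, the $B$ block indicators suffice. Constant functions are linear in the features, and unused dimensions are padded with zeros.

**The priors.** Draw independent amplitudes $a_{b,i,k}$ from Proposition 10. Independently draw one sign vector $u_b$ for each block. Under prior $0$ it is uniform on $\{\pm1\}^\ell$, and under prior $1$ it is uniform on $\mathcal C$. Given $x$, the label coordinates are independent, with
$$\mathbb Ey_0=\tau,\qquad\mathbb Ey_i=\mu_i(x)=u_{b,i}\,a_{b,i,k_i}.$$
Every such distribution obeys (1). The predictor to be certified is any constant.

**The excess risks differ.** Minimizing over $z$, and using $|\mu\pm\tau|=\max\{|\mu|,\tau\}\pm\chi(\mu)$, gives
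$$\begin{aligned}h(g^*(x))&=\frac\tau4-\frac1{4\ell}\max_{w\in\mathcal C}\|\mu(x)+\tau w\|_1\\&=\frac\tau4-\frac1{4\ell}\sum_i\max\{|\mu_i|,\tau\}-\frac1{4\ell}\max_{w\in\mathcal C}\sum_iw_i\chi(\mu_i).\end{aligned}$$
The first sum has the same law under both priors. Under prior $1$, the choice $w=u_b$ shows that the last maximum has mean at least $\ell\tau/2$. Under prior $0$, the variables $\chi(\mu_i)$ are independent, symmetric and bounded by $\tau$. By Hoeffding's lemma and (5), the maximum then has mean at most $\tau\sqrt{2\ell\log|\mathcal C|}\le\ell\tau/4$.

The constant predictor has the same mean risk under both priors, because $\mathbb Ea=0$. Therefore $e_1-e_0\ge\tau/16$.

The excess risk is an average of $B$ independent block contributions. Each lies in $[0,2A]$, since $\|g^*\|\le A$. So $\varsigma\le A/\sqrt B=o(\tau)$. If the two sample laws are close, Proposition 9 gives
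$$s_{\Delta_\ell}(m,d)\ge\frac\tau{32}=\frac A{128L}.\tag6$$

**The sample laws are close.** The bits $y_0$ carry no information. Condition on the inputs and signs, and integrate out the amplitudes. The $i$-th label coordinates observed in block $b$ then have a law $Q_{b,i}^{\pm}$, according to the sign $u_{b,i}$. These groups of observations are independent over $(b,i)$.

Let $p_{b,i}$ be the total variation distance between $Q^+_{b,i}$ and $Q^-_{b,i}$, which depends only on the inputs. We can write
$$Q^\pm_{b,i}=(1-p_{b,i})R_{b,i}+p_{b,i}R^\pm_{b,i}$$
for some probability measures $R_{b,i}$ and $R_{b,i}^\pm$. Call $(b,i)$ *exposed* if its observations are drawn from the second component.

The inputs and the exposure pattern are independent of the signs. Given both, the sample depends only on the exposed signs. By (5), it has the same conditional law under both priors unless some block has more than $J$ exposed coordinates.

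In each regime we will find an event of probability $1-o(1)$, determined by the blocks of the inputs, with the following property. Conditionally on any block assignment in this event, the exposures are independent and each has probability at most
$$p=e^{-768\lambda/\ell}.$$
Since $B2^\ell\le d^2$ and $J+1\ge\ell/256$, the total variation between the sample laws is then at most
$$o(1)+B\,2^\ell p^{J+1}\le o(1)+1/d,$$
which establishes (6).

**Few labels.** The slack is nonincreasing in $m$, and $r$ is of constant order at $m=\lceil\sqrt d\,\rceil$. We may therefore assume $m\ge\sqrt d$. Choose
$$B=m,\qquad q=\Big\lfloor\frac d{m\ell}\Big\rfloor,\qquad A=1,\qquad L=\Big\lceil\frac{1536\,\lambda}{\ell\log(d/m)}\Big\rceil .$$
This uses $B\ell q\le d$ features. With probability at least $1-m/\lfloor\lambda\rfloor!=1-o(1)$, each block receives at most $\lambda$ inputs.

Suppose that no value of the $i$-th key occurs more than $L$ times in block $b$. Then $Q^\pm_{b,i}$ involves only the first $L$ moments of $\pm a$. These agree, so $p_{b,i}=0$.

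Given the blocks, the keys are independent. The exposures are therefore independent, and each has probability at most
$$\lambda^{L+1}q^{-L}\le(\lambda^2/q)^L\le(2\lambda^3m/d)^L\le(m/d)^{L/2}\le p .$$
By (6), the slack is at least $1/(128L)\ge c\,r(m,d,\ell)$.

**Many labels.** Let $n_0=2m/d$ and choose
$$B=d,\qquad q=1,\qquad L=\lceil768\lambda/\ell\rceil,\qquad A^2=\frac L{e^3n_0}\le1 .$$
With probability at least $1-de^{-m/(3d)}=1-o(1)$, each block receives at most $n_0$ inputs.

For a block with $n'\le n_0$ inputs, the density of $Q^\pm_{b,i}$ relative to the uniform law on $\{\pm1\}^{n'}$ is
$$\xi\mapsto\sum_{S\subseteq[n']}\mathbb E(\pm a)^{|S|}\prod_{j\in S}\xi_j .$$
The two densities differ only in terms of degree above $L$. Cauchy–Schwarz and Parseval's identity give
$$p_{b,i}^2\le\sum_{j>L}\binom{n'}jA^{2j}\le\sum_{j>L}\Big(\frac{en_0A^2}j\Big)^j\le e^{-2L}\le p^2.$$
By (6), the slack is at least
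$$\frac A{128L}\ge c\sqrt{\frac{d\ell}{m\lambda}}=c\,r(m,d,\ell).\qquad∎$$

## 5 Analysis of the slack

Theorem 2 describes the hardest loss of each dimension. We now turn to individual losses.

### 5.1 Slack dependence on the loss

Call a loss *nontrivial* if no single output is optimal for all labels.

**Corollary 11 (Fixed losses).** *For every nontrivial embedded loss, all sufficiently large $d$ and all admissible $m$,*
$$s_\Delta(m,d)\asymp r(m,d,1),$$
*with constants depending only on the loss. For the Hamming loss on $\{\pm1\}^\ell$, the constants and the threshold on $d$ do not depend on $\ell$.*

**Proof.** The upper bound follows from $r(m,d,D)\le D\,r(m,d,1)$.

For the lower bound, consider the conditional Bayes risk as a function of the label distribution. It is concave and piecewise linear. It is not affine, since otherwise an output optimal at the uniform distribution would be optimal everywhere. So there is an affinely parametrized segment $(\rho_t)_{|t|\le1}$ of label distributions along which it equals an affine function minus $\gamma|t|$, with $\gamma>0$.

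Use the construction of Section 4.3 with $\ell=1$ and $\mathcal C=\{1\}$, and give $x$ the label distribution $\rho_{(\mu(x)+\tau)/2}$. This obeys (1). Such a label can be simulated from the original bit $y$ by sampling from $\rho_{(y+\tau)/2}$, so the total variation does not increase. The mean excess risks differ by $\frac\gamma2\mathbb E\chi(a)\ge\gamma\tau/4$, and again $\varsigma\le A/\sqrt B$. Proposition 9 applies.

For the Hamming loss, mixtures of the labels $\mathbf 1$ and $-\mathbf 1$ give $\gamma=1/2$. Its Bayes risk is an average of $\ell$ binary Bayes risks. Estimate each as in Section 3.5 with $D=1$, using the same pool and draws. No pilot sample is needed, since in the many-label case $\Gamma_i=2\sigma_i^2/\lambda$ has both required properties. The bounds on bias and standard deviation are preserved by averaging. ∎

Take $\ell=\lfloor\log d\rfloor$. The Hamming loss can be certified to accuracy $\varepsilon$ with $d^{1-c\varepsilon}$ labels. Its constrained version $\Delta_\ell$ has only one more embedding dimension, yet its slack stays above a constant up to $d/\log^8d$ labels.

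### 5.2 Slack dependence on $m$

Let $E_k(h)$ be the error of best uniform approximation of $h$ on $\operatorname{conv}\varphi(\mathcal Y)$ by polynomials of degree at most $k$.

**Theorem 12 (Exact limit).** *Fix an embedded loss whose vectors $\varphi(y)$ are affinely independent. Let $k\ge1$ be an integer and $1-\frac1k<\beta<1-\frac1{k+1}$. Then*
$$\lim_{d\to\infty}s_\Delta(\lfloor d^\beta\rfloor,d)=2E_k(h).$$

**Proof.** For the upper bound, use (3) with $\eta=1/\lambda$ and with every $P_i$ equal to a best approximating polynomial. The bias is at most $E_k(h)+o(1)$. By Proposition 6 and (2), the variance is $O((d\lambda)^{k-1}/m^k)=o(1)$. So $\mathcal E_m(f)-\hat\theta+E_k(h)+o(1)$ is a certificate with slack $2E_k(h)+o(1)$.

For the lower bound, the Hahn–Banach theorem gives two probability measures on $\operatorname{conv}\varphi(\mathcal Y)$ with equal moments up to order $k$, whose integrals of $h$ differ by $2E_k(h)$. Take $d$ equally likely inputs with one-hot features and a constant predictor. Draw the values $g^*(x)$ independently from one of the two measures.

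By affine independence, the label probabilities are affine functions of $g^*(x)$. Up to $k$ labels of one input therefore have the same law under both priors. Some input appears $k+1$ times with probability at most $m^{k+1}/d^k=o(1)$. The constant predictor has the same mean risk under both priors, and $\varsigma\le d^{-1/2}$. Proposition 9 concludes. ∎

For binary classification, $2E_k(h)$ is the error of best degree-$k$ approximation of $|t|$ on $[-1,1]$. Its classical values give the following limits.

| Exponent $\beta$ | Limiting slack |
|---|---|
| $0<\beta<1/2$ | $1/2$ |
| $1/2<\beta<3/4$ | $1/8$ |
| $3/4<\beta<5/6$ | $0.0676\ldots$ |

The same limits hold for the Hamming loss with any $\ell$. The upper bound follows by averaging over coordinates, and the lower bound by restricting the labels to $\pm\mathbf 1$.

Theorem 12 also covers the $0$–$1$ loss with its one-hot embedding. Under its hypothesis, the expected value of $h$ at the mean of $k$ embedded labels is a polynomial of degree at most $k$ in $g$. This polynomial lies between $h-k^{-1/2}$ and $h$. The limit is therefore at most $k^{-1/2}$, for any fixed number of classes.

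## 6 Discussion

### 6.1 The two factors of $N$

Cantelobre et al. (2020) suggested that the embedding dimension governs the quality of excess risk guarantees. Theorem 2 confirms this for the worst loss, up to $D\approx\log d$. With many labels, the optimal slack in that range is $\sqrt{N/(m\log d)}$, compared with their penalty of order $N/\sqrt m$. With few labels, $D$ enters the exponent of the label complexity. Beyond $D\approx\log d$, further dimensions cost nothing. Section 5 shows that particular losses can be much easier than their dimension suggests.

### 6.2 Unlabelled inputs

Some knowledge of the marginal is necessary, as it is for variance estimation (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). To see this, draw $w$ uniformly from the unit sphere. Let $X=\xi w+TG$, where $\xi$ is a fair sign and $G$ is standard Gaussian on $w^\perp$. The label $y=\xi$ and an independent fair label both obey (1), with Bayes errors $0$ and $1/2$.

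Suppose fewer than $d$ inputs are observed in total. Given their signs, their joint law is rotation invariant. Their Gram matrix is $T^2$ times a nondegenerate Wishart matrix, plus a bounded matrix that depends on the signs. As $T\to\infty$, this shift has vanishing effect in total variation, so the two models become indistinguishable. Hence at least $d$ inputs are needed, although Theorem 3 shows that far fewer need labels.

### 6.3 Limitations

We have not determined the rate for $d/\log^8d<m<d\log^8d$. We have not optimized the constants or the number of unlabelled inputs, and we make no claim about running time. Finally, the certificate uses (1) exactly. With fewer labels than features it evaluates a polynomial that is controlled only on the unit ball, and its stability under misspecification remains open.

## References

- A. Antos, L. Devroye and L. Györfi. Lower bounds for Bayes error estimation. *IEEE Trans. Pattern Anal. Mach. Intell.*, 1999.
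- T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.
- T. Cantelobre, B. Guedj, M. Pérez-Ortiz and J. Shawe-Taylor. A PAC-Bayesian perspective on structured prediction with implicit loss embeddings. arXiv:2012.03780, 2020.
- C. Ciliberto, L. Rosasco and A. Rudi. A general framework for consistent structured prediction with implicit loss embeddings. *JMLR*, 2020.
- M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.
- L. H. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
- Z. Fan, Y. Shen, H. Wang and Y. Wu. Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771, 2026.
- T. Ishida, I. Yamane, N. Charoenphakdee, G. Niu and M. Sugiyama. Is the performance of my deep network too good to be true? A direct approach to estimating the Bayes error in binary classification. *ICLR*, 2023.
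- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- A. Maurer. A note on the PAC Bayesian theorem. arXiv:cs/0411099, 2004.
- D. McAllester. PAC-Bayesian model averaging. *COLT*, 1999.
- M. M. Müller, Y. Luo and R. F. Barber. Are all models wrong? Fundamental limits in distribution-free empirical model falsification. arXiv:2502.06765, 2025.
- D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, 1964.
- A. Nowak-Vila, F. Bach and A. Rudi. Sharp analysis of learning with discrete losses. *AISTATS*, 2019.
- A. Osokin, F. Bach and S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. *NeurIPS*, 2017.
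- S. Raskhodnikova, D. Ron, A. Shpilka and A. Smith. Strong lower bounds for approximating distribution support size and the distinct elements problem. *SIAM J. Comput.*, 2009.
- J. Robins, L. Li, E. Tchetgen and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.
- J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- R. Ushio, T. Ishida and M. Sugiyama. Practical estimation of the optimal classification error with soft labels and calibration. arXiv:2505.20761, 2025.
- N. Verzelen and E. Gassiat. Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli*, 2018.
- Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory*, 2016.
- V. A. Yudin. The multidimensional Jackson theorem. *Math. Notes*, 1976.
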